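# Gradient Descent for Sparse Tensor-variate Gaussian Graphical Models: A Correction and Short Proofs of Local Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Xu, Zhang and Gu (2017), on truncated gradient descent with sample splitting for sparse tensor-variate Gaussian graphical models. The theorem cannot be proved as printed: it is vacuous for tensors of order at most three, and false for higher orders. The precision matrices are determined only up to scale, so either the algorithm or the conclusion has to change. We give a short proof for each repair, assuming bounded spectra, a nearby initial point, large enough truncation levels and enough samples. With a trace normalization in the gradient, each mode converges linearly up to its own statistical error, with the original step size, radius and contraction factor. The unmodified algorithm, with a stable step size and a smaller initial neighborhood, converges linearly to the set of equivalent parameters, up to a statistical error pooled over the modes.

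## 1 INTRODUCTION

Brain images and many other measurements come as multiway arrays, with far more entries than there are samples. The sparse tensor-variate Gaussian graphical model (STGGM) describes such an array by one small graph per mode. One observes independent tensors $\mathcal T_1,\dots,\mathcal T_n\in\mathbb R^{m_1\times\cdots\times m_K}$, $K\ge2$, with

$$\mathrm{vec}(\mathcal T_i)\sim\mathcal N(0,\Sigma_K^*\otimes\cdots\otimes\Sigma_1^*),\tag{1.1}$$

where $\Omega_k^*=(\Sigma_k^*)^{-1}$ has $s_k^*$ nonzero entries. Xu, Zhang and Gu (2017), henceforth XZG, estimate these matrices by alternating gradient descent (AltGD) with truncation. Their Theorem 4.2 asserts that the iterates approach each $\Omega_k^*$ linearly, up to an error of order $\sqrt{Tm_ks_k^*\log m_k/(nm)}$. Here $m=\prod_km_k$, and $T$ is the number of iterations.

However, the distribution (1.1) is the same at every point of

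$$\mathcal O=\Big\{(c_1\Omega_1^*,\dots,c_K\Omega_K^*):c_k>0,\ \prod_kc_k=1\Big\},$$

and the hypotheses of that theorem do not single out one point. This leads to a counterexample (Proposition 4.2). **We therefore prove corrected theorems, and not the printed statement.** Both are local, use sample splitting, and assume bounded spectra, the XZG lower bound on the truncation levels, and a sample size condition.

- Theorem 4.3 fixes the scales by a trace normalization in the gradient. It keeps the mode-by-mode conclusion, step size, radius and contraction factor of XZG for every $K$. Its optimization analysis is one matrix identity.
- Theorem 4.4 leaves the algorithm unchanged and bounds a weighted distance to $\mathcal O$, starting from a smaller neighborhood. It allows the original step size and contraction factor when $K\le4$, and needs a shorter step when $K\ge5$.

Remarks 4.5 and 4.6 list the differences from the printed statement. The only external result in the convergence proofs is a scalar chi-square tail bound.

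Section 2 discusses earlier work, Section 3 describes the algorithms, and Section 4 states the results. Counterexamples are in Section 5, and Section 6 concludes. The appendices contain the full convergence proofs.

**Notation** We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\infty,\infty}$ for the largest absolute entry. The matrix $A_J$ agrees with $A$ on the index set $J$ and vanishes elsewhere. Let $\bar m=\max_km_k$. On tuples $X=(X_1,\dots,X_K)$ of symmetric matrices we use the inner product

$$\langle X,Y\rangle_w=\sum_k\frac{\bar m}{m_k}\mathrm{tr}(X_kY_k).$$

Its norm satisfies $\|X_k\|_F\le\|X\|_w$.

## 2 RELATED WORK

The closest work is XZG, whose algorithm and parameters we use. Their proceedings text contains no proofs. We have not examined their longer version, and we use none of their lemmas.

Sun et al. (2015) and Lyu et al. (2016) analyze exact alternating minimization for STGGM. They observe that, in the population, the other modes affect the minimizer for a given mode only through a scalar, which normalization removes. Theorem 4.3 applies their idea to a gradient step. Estimators that treat the modes separately appear in Zhou (2014) and Min et al. (2022).

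Sun and Khare (2025) point out identifiability gaps in several earlier analyses of penalized likelihood. For $K=2$ they prove a pooled rate for a constrained local minimizer, in a multiple of our weighted norm. Their theorem does not concern the iterates of an algorithm.

Our optimization tools are also known. The truncation bound comes from Lemma 1 of Jain et al. (2014), whose argument we include; Shen and Li (2016) give the sharp constant. Guillot et al. (2012) use contraction of the log-determinant gradient step for a single precision matrix. The proof of Theorem 4.4 follows the standard approach to non-isolated minima, in which the Hessian is bounded below on the normal space (see Rebjock and Boumal, 2023).

## 3 THE ESTIMATOR AND ALGORITHMS

### 3.1 Tensor Algebra

Let $X_{ik}\in\mathbb R^{m_k\times(m/m_k)}$ be the mode-$k$ unfolding of $\mathcal T_i$. For a tuple $\Omega$, let $\Omega_{-k}$ be the Kronecker product of the $\Omega_j$, $j\ne k$, in decreasing order of $j$. Model (1.1) says that

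$$X_{ik}=(\Sigma_k^*)^{1/2}\,\Gamma_{ik}\,(\Sigma_{-k}^*)^{1/2},\tag{3.1}$$

where $\Gamma_{ik}$ has independent standard normal entries.

### 3.2 Estimator

On a batch of $N$ samples, XZG minimize

$$q_N(\Omega)=\frac1{Nm}\sum_{i}\mathrm{vec}(\mathcal T_i)^\top(\Omega_K\otimes\cdots\otimes\Omega_1)\mathrm{vec}(\mathcal T_i)-\sum_k\frac{\log\det\Omega_k}{m_k}$$

over positive definite $\Omega_k$ with at most $s_k$ nonzero entries. The gradient is given by

$$m_k\nabla_kq_N(\Omega)=S_k-\Omega_k^{-1},\qquad S_k=\frac{m_k}{Nm}\sum_iX_{ik}\Omega_{-k}X_{ik}^\top.$$

### 3.3 Algorithms

Let $1\le T\le n$, and form $T$ disjoint batches of size $N=\lfloor n/T\rfloor$. Start from fixed symmetric matrices $\Omega_k^{(0)}$. For $t=0,\dots,T-1$, compute $S_k^{(t)}$ from $\Omega^{(t)}$ and batch $t+1$. With step sizes $\eta_k=\gamma m_k$, Algorithm 2 of XZG is

$$\textbf{AltGD:}\qquad\Omega_k^{(t+1)}=\mathrm{trunc}_{s_k}\Big(\Omega_k^{(t)}-\gamma\big[S_k^{(t)}-(\Omega_k^{(t)})^{-1}\big]\Big).$$

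Here $\mathrm{trunc}_s$ keeps the $s$ entries of largest magnitude, or all entries if there are fewer. To preserve symmetry, we rank $(a,b)$ and $(b,a)$ consecutively and keep both if the cutoff separates them. At most $s+1$ entries are kept.

Given numbers $\theta_k>0$, the normalized version is

$$\textbf{Normalized AltGD:}\qquad\Omega_k^{(t+1)}=\mathrm{trunc}_{s_k}\Big(\Omega_k^{(t)}-\gamma\Big[\frac{\theta_kS_k^{(t)}}{\mathrm{tr}\,S_k^{(t)}}-(\Omega_k^{(t)})^{-1}\Big]\Big).$$

## 4 MAIN THEORY

We work under the spectral assumption of XZG.

**Assumption 4.1.** For some $\nu\ge1$, the eigenvalues of every $\Sigma_k^*$ lie in $[1/\nu,\nu]$.

Put

$$\gamma_0=\frac{8\nu^2}{16\nu^4+1},\qquad\rho_0=1-\frac2{16\nu^4+1}=1-\frac{\gamma_0}{4\nu^2}.$$

The XZG lower bound on the truncation level is

$$s_k\ge\max\Big\{36,\frac{16}{(1/\rho-1)^2}\Big\}s_k^*.\tag{4.1}$$

**The printed statement.** Let $R_{\min}$ and $R_{\max}$ be the smallest and largest of the $\|\Omega_k^*\|_F$. Theorem 4.2 of XZG takes $\gamma=\gamma_0$ and

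$$r=\min\Big\{\frac1{2\nu},\frac{R_{\min}}2,\frac{\sqrt m}{3Km_k\nu^{K+2}}-2R_{\max}\Big\},\qquad\rho=\rho_0+\frac{12Km_k(r/2+R_{\max})\nu^{K+2}}{\sqrt m\,(16\nu^4+1)}.$$

Besides Assumption 4.1 and (4.1), it requires $\|\Omega_k^{(0)}-\Omega_k^*\|_F\le r$ and $s_k\le C_1R_{\min}^2nmm_k/(T\nu^4\log m_k)$ for all $k$. It claims that, with probability at least $1-4m_k^2e^{-nm/(2Tm_k)}$, AltGD satisfies

$$\|\Omega_k^{(t)}-\Omega_k^*\|_F\le\frac{C_2\nu^2}{(16\nu^4+1)(1-\sqrt\rho)}\sqrt{\frac{Tm_ks_k^*\log m_k}{nm}}+\rho^{t/2}r.\tag{4.2}$$

**Proposition 4.2.** For $K\le3$, these hypotheses cannot be satisfied. For each $K\ge4$, the printed statement is false, whatever the constants $C_1,C_2>0$.

To state the corrections, fix $\delta\in(0,1)$. For a constant $\kappa$ specified in each theorem, define

$$L_k=\log\frac{2KTm_k^2}{\delta},\qquad\varepsilon_k=\sqrt{\frac{\kappa m_kL_k}{Nm}},\qquad\tau_k=32\gamma\nu\sqrt{s_k}\,\varepsilon_k.$$

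**Theorem 4.3 (Normalized AltGD).** Let the centered Gaussian data have covariance $\sigma^2\Sigma_K^*\otimes\cdots\otimes\Sigma_1^*$, where $\sigma>0$ is unknown, $\mathrm{tr}\,\Sigma_k^*=\theta_k$, and Assumption 4.1 holds. Take $\gamma=\gamma_0$ and $\kappa=3^{K-1}$. For each $k$, let $0<r_k\le1/(2\nu)$ and $\rho_0\le\rho_k<1$. Suppose that (4.1) holds with $\rho=\rho_k$, and that

$$\|\Omega_k^{(0)}-\Omega_k^*\|_F\le r_k,\qquad\tau_k\le(1-\sqrt{\rho_k})\,r_k.$$

Then, with probability at least $1-\delta$, the iterates of Normalized AltGD are positive definite and satisfy

$$\|\Omega_k^{(t)}-\Omega_k^*\|_F\le\frac{\tau_k}{1-\sqrt{\rho_k}}+\rho_k^{t/2}r_k\qquad\text{for all }k\text{ and }0\le t\le T.$$

Since $\sigma$ is free, the traces $\theta_k$ are a convention and require no knowledge of the truth. For example, every model (1.1) can be written in this form with $\theta_k=m_k$, at the cost of replacing $\nu$ by at most $\nu^2$.

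**Theorem 4.4 (Unmodified AltGD).** Assume (1.1) and Assumption 4.1. Take $\kappa=3$, and let

$$0<\gamma<\frac2{K\nu^2},\qquad\max\Big\{1-\frac\gamma{\nu^2},\,K\gamma\nu^2-1\Big\}\le\rho<1,\qquad\tau=\Big(\sum_k\frac{\bar m}{m_k}\tau_k^2\Big)^{1/2}.$$

There is $r>0$, depending only on $K,\nu,\gamma,\rho$, with the following property. Suppose that (4.1) holds for all $k$, that $\|\Omega^{(0)}-\Omega^*\|_w\le r$, and that $T\tau\le r$. Then, with probability at least $1-\delta$, the iterates of AltGD are positive definite and satisfy

$$\min_{Z\in\mathcal O}\|\Omega^{(t)}-Z\|_w\le\frac\tau{1-\sqrt\rho}+\rho^{t/2}r\qquad\text{for all }0\le t\le T.$$

Because $4\gamma_0\nu^2-1=\rho_0$, the step $\gamma_0$ and every $\rho\in[\rho_0,1)$ are admissible when $K\le4$.

**Remark 4.5.** Theorem 4.3 covers every positive radius and every contraction factor below one that the printed formulas produce. Apart from the normalization, it differs from the printed statement in four ways.

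1. The confidence level is $1-\delta$, and $L_k$ replaces $\log m_k$. The printed confidence level is unattainable (Section 5.2).
2. The error involves the truncation level $s_k$ in place of $s_k^*$.
3. The constant has an extra factor of order $\nu\sqrt\kappa$.
4. The sample size condition is that the statistical error be at most the initial radius. This replaces the printed upper bound on $s_k$, and does not follow from it.

For fixed $K$ and $\nu$, take $\rho_k=\rho_0$ and $s_k\asymp s_k^*$, as (4.1) permits. The statistical error is then $O\big(\sqrt{Tm_ks_k^*L_k/(nm)}\big)$. This is the rate in (4.2) when $T/\delta$ is at most polynomial in $m_k$.

**Remark 4.6.** Theorem 4.4 shares the first three differences, with $\kappa=3$. In addition, it restricts the step size, uses a smaller, weighted neighborhood, and requires $T\tau\le r$. For fixed $K,\nu,\gamma,\rho$, its statistical error for mode $k$, up to scale, is

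$$O\Big(\sqrt{\frac{Tm_k\sum_js_jL_j}{nm}}\Big).$$

This matches Theorem 4.3 when the $s_jL_j$ are comparable. Otherwise it is weaker for the modes with small $s_kL_k$, and we do not know whether it can be improved.

## 5 COUNTEREXAMPLES

### 5.1 Proof of Proposition 4.2

Let $K\le3$, and choose $k$ with $m_k=\bar m$. Then $\sqrt m/m_k\le\sqrt{m_k}\le\nu R_{\max}$. The third term in the definition of $r$ is therefore negative, and no initial point qualifies.

Now let $K\ge4$, $\nu=2$, and $m_k=d$ for all $k$. With $c=1+1/(4\sqrt d)$, consider the two parameters

$$(I,I,I,\dots,I)\qquad\text{and}\qquad(cI,c^{-1}I,I,\dots,I).$$

They give the same distribution, and their first components are at Frobenius distance $1/4$. For both, $R_{\min}$ and $R_{\max}$ lie in $[\sqrt d/2,2\sqrt d]$, while $\sqrt m/m_k\ge d$. Hence $r=1/4$ for large $d$, and $\rho\to255/257$ as $d\to\infty$.

Fix $d\ge2^{20}$ so large that $r=1/4$ and $\rho\le256/257$ in both models. Then $s_k=2^{20}d$ satisfies (4.1), and $\Omega_k^{(0)}=I$ is an admissible initial point for both. Choose $T$ so that the second term of (4.2) is below $1/16$ at $t=T$. Then choose $n$ so large that, in both models, the upper bound on $s_k$ holds, the first term of (4.2) is below $1/16$, and the claimed probability exceeds $1/2$.

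The output $\Omega_1^{(T)}$ has the same law in the two models. The printed statement thus assigns probability above $1/2$ to each of the disjoint events $\|\Omega_1^{(T)}-I\|_F<1/8$ and $\|\Omega_1^{(T)}-cI\|_F<1/8$. This is a contradiction. ∎

### 5.2 The Confidence Level

The printed probability is unattainable even if the traces are known and the target may be rescaled by a factor in $[1/2,2]$. Keep the first model above. In the second, take $\Sigma_1^*=\mathrm{diag}(1+h,1-h,1,\dots,1)$, with all other factors equal to $I$. For $T=\lceil257\log n\rceil$, small $h$ and large $n$, the printed hypotheses hold in both models. The right side of (4.2) at $t=T$ is at most $A\sqrt{\log n/n}$, with $A$ independent of $n$ and $h$.

Set $h=3A\sqrt{\log n/n}$. The two sets of rescaled targets are at least $h/\sqrt2$ apart, so the success events are disjoint. The Kullback–Leibler divergence between the two samples is $O(nh^2)=O(\log n)$. By the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Chapter 2), one failure probability is at least $n^{-O(1)}$. The printed bound on it is $e^{-\Theta(n/\log n)}$.

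### 5.3 The Step Size and the Weights

Two noiseless examples explain the restrictions in Theorem 4.4. In both, $S_k$ is replaced by its expectation.

First, let every $\Omega_k^*=I/\nu$ and every $\Omega_k=c\,\Omega_k^*$. One step maps $c$ to $c-\gamma\nu^2(c^{K-1}-c^{-1})$, which has derivative $1-K\gamma\nu^2$ at $c=1$. Since $\gamma_0\nu^2\ge8/17$, the printed step makes this fixed point repelling for $K\ge5$.

Second, let $\Omega_1^*=I$, and let $\Omega_2^*$ be diagonal with half its diagonal entries $2$ and half $1/2$. Start at the truth, except that $\Omega_1=(1+h)I$ with $h>0$. The initial error is $h\sqrt{m_1}$. After one step the second factor is $\Omega_2^*-\gamma h\Sigma_2^*$, which is at distance at least $\gamma h\sqrt{m_2}$ from every multiple of $\Omega_2^*$. Errors thus pass between modes in the proportions used in $\|\cdot\|_w$.

## 6 CONCLUSIONS

The published guarantee for AltGD fails because the scales of the factors are not identifiable. Under the local and sample size conditions above, linear convergence up to statistical error holds once the scales are either fixed in the algorithm or left free in the conclusion. The mode-by-mode rate for the unmodified algorithm with very unequal modes is not settled here.

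## A PROOF OF THE MAIN THEORY

Both theorems use the following two lemmas, which are proved in Appendix B.

**Lemma A.1 (Truncation).** Let $0<\rho<1$ and $\beta=\min\{7/6,(1+3\rho)/(4\rho)\}$. Then $\beta\rho<\sqrt\rho$. Moreover, let $Z,A,E$ be symmetric, let $Z$ have $s^*\ge1$ nonzero entries, and let $s,s^*$ satisfy (4.1). Then

$$\|\mathrm{trunc}_s(Z+A+E)-Z\|_F\le\beta\|A\|_F+2\sqrt s\,\|E\|_{\infty,\infty}.$$

**Lemma A.2 (Sampling error).** Assume (1.1) and Assumption 4.1. Let $(R,\kappa)$ be either $(1/(2\nu),3^{K-1})$ or $(1/(2K\nu),3)$, and suppose that every $\varepsilon_k\le1/8$. Put

$$b_k(\Omega)=\prod_{j\ne k}\frac{\mathrm{tr}(\Sigma_j^*\Omega_j)}{m_j}.$$

For either algorithm, the following holds with probability at least $1-\delta$. At every $t<T$ with $\max_j\|\Omega_j^{(t)}-\Omega_j^*\|_F\le R$, and for every $k$,

$$\big\|S_k^{(t)}-b_k(\Omega^{(t)})\Sigma_k^*\big\|_{\infty,\infty}\le4\kappa\nu\varepsilon_k,\qquad\Big\|\frac{\mathrm{tr}\,\Sigma_k^*}{\mathrm{tr}\,S_k^{(t)}}S_k^{(t)}-\Sigma_k^*\Big\|_{\infty,\infty}\le16\nu\varepsilon_k.$$

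### A.1 Proof of Theorem 4.3

Rescaling the data does not affect the algorithm, so take $\sigma=1$. The hypotheses give $32\gamma_0\varepsilon_k\le\tau_k\le1-\rho_0\le\gamma_0/4$, so $\varepsilon_k\le1/8$. Work on the event of Lemma A.2 with $R=1/(2\nu)$.

Suppose that at time $t$ every $\Delta_k=\Omega_k-\Omega_k^*$ satisfies $\|\Delta_k\|_F\le r_k$. The eigenvalues of $\Omega_k$ then lie in $[1/(2\nu),3\nu/2]$. By the identity

$$\Sigma_k^*-\Omega_k^{-1}=\Sigma_k^*\Delta_k\Omega_k^{-1},$$

the matrix to be truncated is

$$\Omega_k^*+\big(\Delta_k-\gamma_0\Sigma_k^*\Delta_k\Omega_k^{-1}\big)+E_k,\qquad\|E_k\|_{\infty,\infty}\le16\gamma_0\nu\varepsilon_k.$$

The map $X\mapsto\Sigma_k^*X\Omega_k^{-1}$ has the symmetric matrix $\Omega_k^{-1}\otimes\Sigma_k^*$, whose eigenvalues lie in $[2/(3\nu^2),2\nu^2]$. Since $2\gamma_0\nu^2<1$ and $1-2\gamma_0/(3\nu^2)\le\rho_0\le\rho_k$, the term in parentheses has Frobenius norm at most $\rho_k\|\Delta_k\|_F$. Lemma A.1 now gives

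$$\|\Omega_k^{(t+1)}-\Omega_k^*\|_F\le\sqrt{\rho_k}\,\|\Omega_k^{(t)}-\Omega_k^*\|_F+\tau_k\le r_k.$$

By induction this holds for every $t<T$, so all iterates are positive definite. Summing the geometric series finishes the proof. ∎

### A.2 Proof of Theorem 4.4

Put $G_k(\Omega)=b_k(\Omega)\Sigma_k^*-\Omega_k^{-1}$. Let $0<h\le\min\{\gamma,1/(4K\nu)\}$, to be fixed below. Constants $C$ depend only on $K,\nu,\gamma$. The set $\mathcal O$ is closed, so nearest points exist.

**Step 1: the noiseless step contracts.** Let $Z\in\mathcal O$ be nearest to $\Omega$ in $\|\cdot\|_w$, and put $\Delta=\Omega-Z$. We claim that if $\|Z-\Omega^*\|_w\le h$ and $\|\Delta\|_w\le h$, then

$$\|\Delta-\gamma G(\Omega)\|_w\le(\rho+Ch)\|\Delta\|_w.\tag{A.1}$$

The eigenvalues of $Z_k$ lie in $[1/\mu,\mu]$, where $\mu=\nu/(1-\nu h)$, and those of $\Omega_k$ are at least $1/(2\nu)$. Define

$$\alpha_k(X)=\frac{\mathrm{tr}(Z_k^{-1}X_k)}{m_k},\qquad(HX)_k=Z_k^{-1}X_kZ_k^{-1}+\sum_{j\ne k}\alpha_j(X)Z_k^{-1}.$$

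Since $Z\in\mathcal O$, we have $b_k(\Omega)\Sigma_k^*=\prod_{j\ne k}(1+\alpha_j(\Delta))\,Z_k^{-1}$. Using $Z_k^{-1}-\Omega_k^{-1}=Z_k^{-1}\Delta_k\Omega_k^{-1}$ twice gives

$$G_k(\Omega)-(H\Delta)_k=\Big[\prod_{j\ne k}(1+\alpha_j(\Delta))-1-\sum_{j\ne k}\alpha_j(\Delta)\Big]Z_k^{-1}-(Z_k^{-1}\Delta_k)^2\Omega_k^{-1}.$$

By Cauchy–Schwarz, $|\alpha_j(\Delta)|\le\mu\|\Delta\|_w/\sqrt{\bar m}$, so the bracket has magnitude at most $C\|\Delta\|_w^2/\bar m$. Also $\|Z_k^{-1}\|_F\le\mu\sqrt{m_k}$, and the last term has Frobenius norm at most $C\|\Delta\|_w\|\Delta_k\|_F$. Therefore

$$\|G(\Omega)-H\Delta\|_w\le C\|\Delta\|_w^2.\tag{A.2}$$

The tangent space of $\mathcal O$ at $Z$ is $\mathcal V=\{(v_kZ_k)_k:\sum_kv_k=0\}$, and $\Delta\perp\mathcal V$ because $Z$ is nearest. Directly from its definition, $H$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$ and vanishes on $\mathcal V$. It therefore preserves $\mathcal V^\perp$. Its quadratic form is

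$$\langle X,HX\rangle_w=Q(X)+\bar m\sum_k\sum_{j\ne k}\alpha_j(X)\alpha_k(X),\qquad Q(X)=\sum_k\frac{\bar m}{m_k}\big\|Z_k^{-1/2}X_kZ_k^{-1/2}\big\|_F^2.$$

By Cauchy–Schwarz, the cross term is at most $(K-1)\bar m\sum_k\alpha_k(X)^2\le(K-1)Q(X)$. Hence $\langle X,HX\rangle_w\le K\mu^2\|X\|_w^2$.

For a lower bound, let $X\perp\mathcal V$, and let $\bar\alpha$ be the mean of the $\alpha_k(X)$. Define $V\in\mathcal V$ by $V_k=(\alpha_k(X)-\bar\alpha)Z_k$. All the $\alpha_k(X-V)$ equal $\bar\alpha$, so the cross term for $X-V$ is nonnegative. Thus

$$\langle X,HX\rangle_w=\langle X-V,H(X-V)\rangle_w\ge\mu^{-2}\|X-V\|_w^2\ge\mu^{-2}\|X\|_w^2.$$

On $\mathcal V^\perp$, the norm of $I-\gamma H$ is consequently at most $\max\{1-\gamma/\mu^2,K\gamma\mu^2-1\}\le\rho+Ch$. Together with (A.2), this proves (A.1).

**Step 2: induction.** Since $\beta\rho<\sqrt\rho$, we can fix $h$ so small that $\beta(\rho+Ch)\le\sqrt\rho$, with $C$ as in (A.1). Set

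$$r=\frac{(1-\sqrt\rho)h}{4},\qquad e_0=r,\qquad e_{t+1}=\sqrt\rho\,e_t+\tau.$$

Then $\sum_{t=0}^Te_t\le(r+T\tau)/(1-\sqrt\rho)\le h/2$. Also $32\gamma\varepsilon_k\le\tau\le r\le\gamma$, so $\varepsilon_k\le1/8$. Work on the event of Lemma A.2 with $R=1/(2K\nu)$.

Let $Z^{(-1)}=\Omega^*$, and let $Z^{(t)}\in\mathcal O$ be nearest to $\Omega^{(t)}$. We show that $\|\Omega^{(t)}-Z^{(t-1)}\|_w\le e_t$ for $0\le t\le T$. This is assumed for $t=0$. If it holds up to time $t$, then $\|\Omega^{(i)}-Z^{(i)}\|_w\le e_i$ for $i\le t$, and so

$$\|Z^{(t)}-\Omega^*\|_w\le2\sum_{i=0}^te_i\le h,\qquad\|\Omega^{(t)}-\Omega^*\|_w\le2h\le R.$$

In particular, every $\Omega_k^{(t)}$ is positive definite. If $t<T$, put $\Delta=\Omega^{(t)}-Z^{(t)}$. By Lemma A.2, the matrix to be truncated in mode $k$ is

$$Z_k^{(t)}+\big(\Delta_k-\gamma G_k(\Omega^{(t)})\big)+E_k,\qquad\|E_k\|_{\infty,\infty}\le12\gamma\nu\varepsilon_k.$$

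The matrix $Z_k^{(t)}$ has $s_k^*$ nonzero entries. Lemma A.1 in each mode, the triangle inequality and (A.1) yield

$$\|\Omega^{(t+1)}-Z^{(t)}\|_w\le\beta(\rho+Ch)e_t+\tau\le e_{t+1}.$$

This completes the induction. Finally, $e_t\le\rho^{t/2}r+\tau/(1-\sqrt\rho)$. ∎

## B PROOF OF THE LEMMAS

### B.1 Proof of Lemma A.1

If $\rho>1/9$, then $1+3\rho-4\sqrt\rho=(3\sqrt\rho-1)(\sqrt\rho-1)<0$. If $\rho\le1/9$, then $7\rho/6<\sqrt\rho$. In both cases $\beta\rho<\sqrt\rho$. Condition (4.1) says exactly that $1+\sqrt{s^*/s}\le\beta$.

Let $Y=Z+A+E$. Let $S$ be the set of kept entries and $S^*$ the support of $Z$. Put $J=S\cup S^*$, $D=J\setminus S$ and $p=|D|\le s^*$.

If $p>0$, then $D$ holds the $p$ smallest magnitudes of $Y$ within $J$. The set $J\setminus S^*$ has at least $s+p-s^*\ge p$ elements, and $Y=Y-Z$ on it. Comparing mean squares gives

$$\|Y_D\|_F^2\le\frac p{s+p-s^*}\|Y_{J\setminus S^*}\|_F^2\le\frac{s^*}s\|(Y-Z)_J\|_F^2.$$

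This bound is trivial if $p=0$. Since $\mathrm{trunc}_s(Y)-Z=(Y-Z)_J-Y_D$, we obtain

$$\|\mathrm{trunc}_s(Y)-Z\|_F\le\beta\|(A+E)_J\|_F\le\beta\|A\|_F+\beta\sqrt{|J|}\,\|E\|_{\infty,\infty}.$$

It remains to note that $|J|\le s+1+s^*\le2s$ and $\sqrt2\,\beta\le2$. ∎

### B.2 Proof of Lemma A.2

We use Lemma 1 of Laurent and Massart (2000): for independent standard normal variables $g_l$, weights $w_l\ge0$ and $L>0$,

$$\mathbb P\Big(\Big|\sum_lw_l(g_l^2-1)\Big|>2\|w\|_2\sqrt L+2\|w\|_\infty L\Big)\le2e^{-L}.\tag{B.1}$$

Fix $t$ and $k$, and condition on the earlier batches. Then $\Omega=\Omega^{(t)}$ is fixed. Suppose that all its components are within $R$ of the truth. The matrix

$$B=(\Sigma_{-k}^*)^{1/2}\Omega_{-k}(\Sigma_{-k}^*)^{1/2}$$

is a Kronecker product of $K-1$ matrices with eigenvalues in $[1-\nu R,1+\nu R]$. Its eigenvalues are positive and have mean $b=b_k(\Omega)$. Both $b$ and the condition number of $B$ are at most

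$$\Big(\frac{1+\nu R}{1-\nu R}\Big)^{K-1}\le\kappa.$$

Diagonalize $B$, and use rotational invariance in (3.1). With $M=Nm/m_k$, this gives

$$W:=\frac{S_k^{(t)}}b=\sum_{l=1}^Mw_lx_lx_l^\top,\qquad\sum_lw_l=1,\qquad0<w_l\le\frac\kappa M,$$

where the $x_l$ are independent $\mathcal N(0,\Sigma_k^*)$ vectors. In particular, $\|w\|_2^2\le\|w\|_\infty\le\kappa/M$.

Consider the $m_k^2$ vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$, $i<j$, formed from the standard basis. By (B.1) with $L=L_k$, except with probability $2m_k^2e^{-L_k}=\delta/(KT)$, each such vector $v$ satisfies

$$|v^\top(W-\Sigma_k^*)v|\le(2\varepsilon_k+2\varepsilon_k^2)\,v^\top\Sigma_k^*v\le4\varepsilon_k\,v^\top\Sigma_k^*v.$$

Polarization gives $\|W-\Sigma_k^*\|_{\infty,\infty}\le4\nu\varepsilon_k$. Multiplying by $b\le\kappa$ proves the first inequality of the lemma.

Summing over $v=\mathbf e_i$ shows that $\xi=\mathrm{tr}\,W/\mathrm{tr}\,\Sigma_k^*$ satisfies $|\xi-1|\le4\varepsilon_k\le1/2$. Hence

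$$\|W/\xi-\Sigma_k^*\|_{\infty,\infty}\le2\big(\|W-\Sigma_k^*\|_{\infty,\infty}+\nu|\xi-1|\big)\le16\nu\varepsilon_k,$$

which is the second inequality. Averaging over the earlier batches and taking a union bound over the $KT$ pairs $(t,k)$ completes the proof. ∎
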